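\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cc}{\bar{\mathbf{c}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sharp Bounds on the Gain from Dynamic Gating in Overloaded Polling Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an overloaded cyclic polling network with customer rerouting and zero switch-over times. Liu, Wang, Chu and Li proposed to minimize the average growth rate of its population by giving each queue a fixed exhaustiveness. We determine how much more can be gained when each visit may end anywhere between gated and exhaustive service, even with knowledge of the future. The growth rate is measured as an upper limit along the ends of cycles. Suppose that no queue feeds back directly to itself and that the external load of each queue is at most $r$. For $r\le 8/9$, no such control reduces the growth rate below one half of that of the best fixed exhaustiveness, and one half is best possible. As $r\uparrow1$, the largest gain has exact order $(1-r)^{-1/3}$. With direct feedback, the gain is unbounded for every $r>0$. The matching examples use only periodic alternation of gated and exhaustive visits.
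\end{abstract}

\begin{keyword}
Polling network \sep Overload \sep Gating index \sep Fluid limit \sep Dynamic control
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a polling network, one server attends several queues in turn, and a served customer may join another queue instead of leaving. When the load exceeds one, the workload grows at a rate that no work-conserving discipline can change. The number of customers does depend on the discipline, since the same work may be held by a few slow customers or by many fast ones. It is natural to ask how slowly the population can be made to grow.

Remerova et al.\ \cite{RFZ} initiated the study of overloaded polling models. Using the branching structure identified by Resing \cite{Resing}, they obtained an oscillating, self-similar fluid limit for the multi-gated disciplines of van Wijk et al.\ \cite{vW}. Liu et al.\ \cite{LWCL} added rerouting, defined the average growth rate $\beta$ of the fluid population, and posed the problem of minimizing it over the gating indexes or over the exhaustiveness of each queue. They treated one instance by a genetic algorithm and left control strategies for further research. Wang et al.\ \cite{WLCL} extended the fluid limit to general branching-type disciplines. In all these works the discipline of a queue stays the same over time.

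More is known about the control of stable systems. Levy et al.\ \cite{LSB} compared disciplines pathwise through the total workload, and Boxma et al.\ \cite{BWA} analysed alternating gated and exhaustive rounds. Hu et al.\ \cite{HDP} studied fluid controls spanning several cycles in systems with large switch-over times and no rerouting. For cyclic order and separable convex costs, they proved that exhaustive service is optimal, so that nothing is gained by varying the discipline. To our knowledge, no comparison of fixed and varying disciplines is available in overload.

In the present paper, we bound how far the optimum $\beta^*$ of the exhaustiveness problem in \cite{LWCL} can be improved. We keep the cyclic order and admit every control that serves at least the customers found at a polling instant. This includes all adaptive choices of positive gating indexes. Let $G(r)$ be the largest factor by which such a control can beat $\beta^*$, over all networks without direct feedback whose queues have external loads at most $r$. We prove that
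\[
G(r)=2\quad(0<r\le 8/9),\qquad
\tfrac1{11}(1-r)^{-1/3}\le G(r)\le 32(1-r)^{-1/3}\quad(0<r<1).
\]
These bounds are uniform in the number of queues and in the total load. If direct feedback is allowed, as in the numerical example of \cite{LWCL}, no bound in terms of $r$ exists.

A general control has no branching structure. We work instead with the convex set of all fluid pasts, and average a controlled trajectory into a self-similar one by a fixed-point argument of Krein--Rutman type. The growth rate is a non-convex quadratic form on this set. The factor $2$ comes from comparing it with a sum of squares, in the spirit of the Fej\'er kernel and of the Motzkin--Straus inequality \cite{MS}.

Section \ref{s:model} gives the model and Section \ref{s:hist} introduces fluid histories. Section \ref{s:main} states the main results. The lemmas are proved in Section \ref{s:lem}, the lower bounds in Section \ref{s:low}, and the examples are constructed in Section \ref{s:ex}. Section \ref{s:end} lists some remaining questions.

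\section{Model description}\label{s:model}

A server visits $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order and switches instantaneously. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$. Successive services at $Q_i$ have i.i.d.\ durations with mean $1/\mu_i\in(0,\infty)$. After each of them the customer moves to $Q_j$ with probability $p_{i,j}$ and leaves with probability $p_{i,0}$. All these primitives are independent. The system starts empty, and the server idles, in front of $Q_1$, only when the system is empty.

Put $P=(p_{i,j})_{i,j=1}^N$, let $\gamma_i$ solve $\gamma_i=\lambda_i+\sum_j\gamma_jp_{j,i}$, and put $\rho_i=\gamma_i/\mu_i$ and $\rho=\sum_i\rho_i$.

\begin{assumption}\label{a:load}
The spectral radius of $P$ is less than one, $\rho_i<1$ for all $i$, and $\rho>1$.
\end{assumption}

\begin{assumption}[No direct feedback]\label{a:loop}
For all $i$, $p_{i,i}=0$.
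\end{assumption}

Assumption \ref{a:load} is a standing assumption. Assumption \ref{a:loop} is used only where stated, and it allows a customer to return to a queue through other queues. Put
\[
r_i=\lambda_i/\mu_i+p_{i,i}.
\]
Since $\lambda_i\le(1-p_{i,i})\gamma_i$, we have $r_i<1$. Under Assumption \ref{a:loop}, $r_i$ is the external load of $Q_i$.

A \emph{control} $\pi$ chooses the number of services in each visit. This number must be at least the number of customers found at the start of the visit, and the visit must end if the queue becomes empty. The choice is otherwise arbitrary and may depend on the future. Let $\mathbf X(t)$ be the vector of queue lengths and $t^{(n)}$ the end of the $n$th cycle. The \emph{average growth rate} of $\pi$ is
\begin{equation}\label{e:beta}
\beta_\pi=\limsup_{n\to\infty}\frac{2}{(t^{(n)})^2}\int_0^{t^{(n)}}|\mathbf X(t)|\,dt .
\end{equation}

We use the following notation.
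\begin{enumerate}
\item $|\x|$ is the sum of the coordinates of $\x$, $\bm\lambda=(\lambda_1,\dots,\lambda_N)$, $\mathbf e_i$ is the $i$th unit vector, and $\p_i$ is the $i$th row of $P-I$.
\item $\cc$ is the vector of mean remaining service requirements, so that $\bar c_i=1/\mu_i+\sum_jp_{i,j}\bar c_j$. Then $\cc\cdot\bm\lambda=\rho$ and $\mu_i\,\cc\cdot\p_i=-1$.
\item For an integer $k$, $[k]\in\{1,\dots,N\}$ is congruent to $k$ modulo $N$.
\end{enumerate}

\section{Fluid histories of the controlled network}\label{s:hist}

Let $\tau=(\tau_k)_{k\le0}$ be a nonnegative summable sequence. We regard $\tau_k$ as the length of a visit to $Q_{[k]}$ which ends at $T_k=\sum_{l\le k}\tau_l$. Let $I_j(t)$ be the time spent at $Q_j$ during $[0,t]$, and put
\[
\x(t)=\bm\lambda t+\sum_j\mu_jI_j(t)\p_j,\qquad A(\tau)=2\int_0^{T_0}|\x(t)|\,dt .
\]
Then $\cc\cdot\x(t)=(\rho-1)t$. The functional $A$ is a quadratic form with bounded coefficients, so it is continuous in $\ell^1$. We call $\tau$ a \emph{history} if
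\begin{equation}\label{e:hist}
\x(T_k)\ge\mathbf 0\quad\text{and}\quad x_{[k]}(T_{k-1})\le\mu_{[k]}\tau_k\qquad(k\le0).
\end{equation}
For $j=[k]$ we have $x_j(T_k)=x_j(T_{k-1})-(1-r_j)\mu_j\tau_k$, and hence
\begin{equation}\label{e:res}
0\le x_j(T_k)\le r_j\mu_j\tau_k .
\end{equation}
The visit is \emph{exhaustive} if the first inequality is an equality and \emph{gated} if the second is.

The histories with $T_0=1$ form a closed convex subset $\mathcal H$ of $\ell^1$. The shift $(\Sigma\tau)_k=\tau_{k-N}$ deletes the last cycle. Since $(1-r_j)\mu_j\tau_k\le x_j(T_{k-1})\le|\bm\lambda|T_{k-1}$, all $T_k$ are positive on $\mathcal H$. Thus $\Psi\tau=\Sigma\tau/T_{-N}$ is a continuous map of $\mathcal H$ into itself. Its fixed points are called \emph{self-similar}. They satisfy $\Sigma\tau=\tau/\theta$ for some $\theta>1$.

For $\sigma\in[0,1]^N$ and $\theta\ge1$, define a positive matrix $V(\theta,\sigma)$ by
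\[
V_{j,j}=r_j\Big(\sigma_j+\frac{1-\sigma_j}{\theta}\Big),\qquad
V_{j,l}=\frac{\lambda_j+\mu_lp_{l,j}}{\mu_j}\times
\begin{cases}1,&l<j,\\ 1/\theta,&l>j.\end{cases}
\]

\begin{lem}\label{l:static}
For each $\sigma\in[0,1]^N$ there is exactly one self-similar history $\tau^\sigma$ such that
\begin{equation}\label{e:sigma}
x_j(T_k)=r_j(1-\sigma_j)\mu_j\tau_k\qquad(k\le0,\ j=[k]),
\end{equation}
and every self-similar history is of this form. Its ratio $\theta(\sigma)$ and its last cycle $z=(\tau_{1-N},\dots,\tau_0)^\top$ satisfy $z=V(\theta(\sigma),\sigma)z$. Both are continuous in $\sigma$, and $\theta(\sigma)$ is nondecreasing in each coordinate.
\end{lem}

In $\tau^\sigma$, each visit lowers the content of $Q_j$ by the fraction $f_j=(1-r_j)/(1-r_j\sigma_j)$. This is the exhaustiveness of the visit. It ranges from $1-r_j$ (gated) to $1$ (exhaustive). So $\tau^\sigma$ describes the fluid limit of \cite{LWCL,WLCL} with these values of $f_j$, and $A(\tau^\sigma)$ is the rate $\beta$ in equation (6) of \cite{LWCL}. The optimum over fixed exhaustiveness is therefore
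\[
\beta^*=\min_{\sigma\in[0,1]^N}A(\tau^\sigma).
\]
It is no larger than the optimum over fixed positive integer gating indexes.

For the stochastic network, let $\tau^{(n)}_k$ be the length of visit number $nN+k$ divided by $t^{(n)}$, or zero if $nN+k\le0$. By a \emph{sum of squares} we mean a countable sum of squares of continuous linear functionals of $\tau$.

\begin{lem}\label{l:limit}
On an event of probability one, the following hold for every control $\pi$.
\begin{enumerate}[(a)]
\item The $\ell^1$ limit points of $(\tau^{(n)})$ form a nonempty compact set $\Omega\subset\mathcal H$, with $\Psi\Omega\subset\Omega$ and $\max_\Omega A=\beta_\pi$. Limits of gated visits are gated, and limits of exhaustive visits are exhaustive.
\item There is a self-similar history $\hat\tau$ such that $K(\hat\tau)\le\beta_\pi$ for every sum of squares $K$ with $K\le A$ on $\mathcal H$.
\end{enumerate}
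\end{lem}

Now let Assumption \ref{a:loop} hold. Fix a history and a queue $Q_i$, and let $k_1>k_2>\cdots$ be the visits to $Q_i$. Put $\eps_i=1/r_i-1$ and, for $n\ge1$,
\[
v_n=\tau_{k_n},\qquad c_n=x_i(T_{k_n})/\lambda_i,\qquad b_n=v_n-c_n,\qquad S_n=T_{k_n}-c_n .
\]
By \eqref{e:res}, $b_n,c_n\ge0$. One may think of $S_n$ as the last gating instant of the visit. Further, put
\[
S_0=T_0,\qquad D_n=S_n-S_{n+1}\ \ (n\ge0),\qquad a_0=D_0,\qquad a_n=D_n-b_n\ \ (n\ge1).
\]
Thus $a_{n-1}-c_n$ is the length of the server's absence from $Q_i$ after visit $k_n$, cut off at $T_0$. All these quantities are linear in $\tau$. We write $c_{i,n}$, and so on, when the queue must be shown.

\begin{lem}\label{l:dec}
Under Assumption \ref{a:loop}, there are constants $q_{i,m}\ge0$ with $\sum_{m\ge1}q_{i,m}=1-p_{i,0}$ such that every history satisfies
\begin{equation}\label{e:dec}
A=\sum_i\lambda_i\Big(p_{i,0}A_i+\sum_{m\ge1}q_{i,m}B_{i,m}\Big)
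\qquad\text{and}\qquad A\ge\sum_i\lambda_iA_i .
\end{equation}
Here, with $L=\lceil m/N\rceil$,
\begin{align}
A_i&=\sum_{n\ge0}a_n^2+\sum_{n\ge1}\big(\eps_iv_n^2+c_n^2+2b_nc_n\big),\label{e:Ai}\\
B_{i,m}&=\sum_{n\ge0}\Big(D_n^2+2\sum_{j=1}^{L-1}D_nD_{n+j}+2E_nD_{n+L}\Big),\label{e:B}
\end{align}
where the $E_n$ are continuous linear functionals, depending on $i$ and $m$, with $0\le E_n\le D_n$.
\end{lem}

\begin{lem}\label{l:two}
For each $i$ and $m\ge1$ there is a sum of squares $K_{i,m}$ such that $K_{i,m}\le B_{i,m}$ on all histories and $B_{i,m}\le2K_{i,m}$ on self-similar histories.
\end{lem}

\section{The gain from dynamic gating}\label{s:main}

Put $\chi(r)=\frac12\big(1+(1-r)^{-1/2}\big)$, so that $\chi(r)\le2$ exactly when $r\le8/9$.

\begin{thm}\label{t:low}
Let Assumptions \ref{a:load} and \ref{a:loop} hold, and let $\max_ir_i\le r<1$. Then almost surely, for all controls $\pi$ simultaneously,
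\begin{enumerate}[(i)]
\item $\beta_\pi\ge\beta^*/\max\{2,\chi(r)\}$, and $\beta_\pi\ge\beta^*/\chi(r)$ if there is no rerouting;
\item $\beta_\pi\ge\frac1{32}(1-r)^{1/3}\beta^*$.
\end{enumerate}
\end{thm}

A \emph{periodic schedule} is a control that makes each visit gated or exhaustive according to the queue and to the cycle number modulo some integer $\ell$.

\begin{thm}\label{t:ex}
In each of the following cases there are a network satisfying Assumption \ref{a:load} with $\max_ir_i\le r$, and a periodic schedule $\pi$, such that $\beta^*\ge C\beta_\pi$ almost surely.
\begin{enumerate}[(i)]
\item Any $r\in(0,1)$ and $C<2$, with Assumption \ref{a:loop} holding.
\item Any integer $u\ge4$, $r\in(1-u^{-3},1)$ and $C=u/10$, with Assumption \ref{a:loop} holding and $N=5$.
\item Any $r\in(0,1)$ and $C<\infty$, with direct feedback allowed.
\end{enumerate}
\end{thm}

Let $G(r)$ be the least constant such that $\beta^*\le G(r)\beta_\pi$ a.s.\ for every control and every network satisfying Assumptions \ref{a:load} and \ref{a:loop} with $\max_ir_i\le r$.

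\begin{cor}
For $0<r\le8/9$, $G(r)=2$. For $0<r<1$,
\[
\tfrac1{11}(1-r)^{-1/3}\le G(r)\le32(1-r)^{-1/3}.
\]
\end{cor}

Only the constant $1/11$ needs comment. Put $y=(1-r)^{-1/3}$. If $y\le22$, use Theorem \ref{t:ex}(i). Otherwise use Theorem \ref{t:ex}(ii) with $u=\lceil y\rceil-1$.

\section{Proof of Lemmas \ref{l:static}--\ref{l:two}}\label{s:lem}

\noindent\textbf{Proof of Lemma \ref{l:static}.}
In a self-similar history some queue has a visit of positive length in every cycle. All other queues receive arrivals during it, so $z>0$ by \eqref{e:hist}. Hence \eqref{e:res} determines $\sigma\in[0,1]^N$ through \eqref{e:sigma}. The content of $Q_j$ at a polling instant is what the previous visit left plus the inflow since then:
\[
(1-r_j\sigma_j)\mu_jz_j=r_j(1-\sigma_j)\mu_jz_j/\theta+\mu_j\sum_{l\ne j}V_{j,l}z_l .
\]
This says that $z=Vz$. Conversely, let $z=Vz>0$ with $\theta>1$, and extend $z$ by $\tau_{k-N}=\tau_k/\theta$. Then the two sides of \eqref{e:sigma} have equal increments over each cycle, and both vanish as $k\to-\infty$. So \eqref{e:sigma} holds, and it implies \eqref{e:hist}.

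The spectral radius of $V$ is continuous, strictly decreasing in $\theta$ and nondecreasing in $\sigma$. As $\theta\to\infty$ it tends to $\max_jr_j\sigma_j<1$. At $\theta=1$ it exceeds one, because $\sum_lV_{j,l}\rho_l=\rho_j+(\rho-1)\lambda_j/\mu_j>\rho_j$. The lemma follows from the Perron--Frobenius theorem.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{l:limit}.}
(a) We work on the event where the strong law holds for the arrival streams and for the sequences of service times and routing decisions at each queue. This event does not depend on the control. Let $\mathcal I_j(t)$ be the service time given to $Q_j$ by time $t$. The number of services completed there is $\mu_j\mathcal I_j(t)+o(t)$, so
\begin{equation}\label{e:slln}
\mathbf X(t)=\bm\lambda t+\sum_j\mu_j\mathcal I_j(t)\p_j+o(t).
\end{equation}
Hence $\cc\cdot\mathbf X(t)\ge(\rho-1)t+o(t)$, and the total idle time is finite. Every visit ends because $r_j<1$. Every cycle contains a service, so $t^{(n)}\to\infty$.

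Let $\mathcal T_k$ be the end of visit $k$. Any subsequence has a further subsequence along which $\mathcal I_j(\mathcal T_{nN+k})/t^{(n)}$ converges, say to $y_{j,k}$, for all $j$ and all $k\le0$. Put
\[
T_k=\sum_jy_{j,k},\qquad\tau_k=T_k-T_{k-1},\qquad\x_k=\bm\lambda T_k+\sum_j\mu_jy_{j,k}\p_j .
\]
Then $T_0=1$. By \eqref{e:slln} and the definition of a control, $\x_k\ge\mathbf0$ and $(\x_{k-1})_{[k]}\le\mu_{[k]}\tau_k$. The equalities that express gated or exhaustive service pass to the limit in the same way.

As $k\to-\infty$, the $y_{j,k}$ converge monotonically, so $\x_k$ converges and $\tau_k\to0$. The last inequality then gives $\x_k\to\mathbf0$, and therefore $T_k=\cc\cdot\x_k/(\rho-1)\to0$. Thus $\sum_k\tau_k=1$, the convergence $\tau^{(n)}\to\tau$ holds in $\ell^1$, and $\tau\in\mathcal H$. So $(\tau^{(n)})$ is relatively compact, and $\Omega$ is nonempty and compact. Along the same subsequence $\tau^{(n-1)}\to\Psi\tau$. Finally, by \eqref{e:slln} the $n$th term in \eqref{e:beta} is $A(\tau^{(n)})+o(1)$.

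(b) The closed convex hull $\mathcal C$ of $\Omega$ is a compact subset of $\mathcal H$. Since $\Sigma$ is linear, $\Psi$ maps a convex combination of points to a convex combination of their images. Hence $\Psi\mathcal C\subset\mathcal C$, and Schauder's theorem gives a fixed point $\hat\tau\in\mathcal C$. A sum of squares is convex and lower semicontinuous. If it is at most $\beta_\pi$ on $\Omega$, it is at most $\beta_\pi$ on $\mathcal C$.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{l:dec}.}
Write $n_k=\mu_{[k]}\tau_k$. For $k=k_n$, the balance of $Q_i$ over $[T_{k-N},T_k]$ reads
\begin{equation}\label{e:flow}
n_k=\lambda_iD_n+\sum_{l=1}^{N-1}p_{[k-l],i}\,n_{k-l}.
\end{equation}
Consider a customer who is served in a visit to $Q_i$ and, after each rerouting, is served at the next visit to the new queue. Let $q_{i,m}$ be the probability that this customer leaves $m$ visits later. Then $q_{i,0}=p_{i,0}$ and $\sum_{m\ge0}q_{i,m}=1$. Iterating \eqref{e:flow}, where the remainder vanishes because the powers of $P$ tend to zero, gives
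\[
p_{[l],0}\,n_l=\sum_i\lambda_i\sum_{n\ge1:\ k_{i,n}\le l}q_{i,l-k_{i,n}}D_{i,n}.
\]
Since $|\x(t)|=|\bm\lambda|t-\sum_j\mu_jp_{j,0}I_j(t)$, we have
\[
A=|\bm\lambda|T_0^2-2\sum_{l\le0}p_{[l],0}n_l(T_0-T_{l-1})+\sum_{l\le0}p_{[l],0}\mu_{[l]}\tau_l^2 .
\]
Set $T_l=T_0$ for $l>0$, and use $T_0^2=\sum_{n\ge0}D_n\big(D_n+2(T_0-S_n)\big)$. This yields
\[
A=\sum_i\lambda_i\Big(\frac{p_{i,0}}{r_i}\sum_{n\ge1}v_n^2+\sum_{m\ge0}q_{i,m}B_{i,m}\Big),
\]
where
\[
B_{i,m}=\sum_{n\ge0}D_n^2+2\sum_{n\ge1}D_n(T_{k_n+m-1}-S_n).
\]
For $m=0$ the last bracket is $-b_n$, so $B_{i,0}=\sum a_n^2-\sum b_n^2$. As $v_n^2/r_i-b_n^2=\eps_iv_n^2+c_n^2+2b_nc_n$, we obtain the term $p_{i,0}A_i$.

For $m\ge1$ and $n\ge L$, the instant $T_{k_n+m-1}$ lies in $[S_{n-L+1},S_{n-L}]$. Put $E_{n-L}=T_{k_n+m-1}-S_{n-L+1}$. The bracket is then $E_{n-L}+D_{n-L+1}+\dots+D_{n-1}$. For $n<L$ it is $T_0-S_n=D_0+\dots+D_{n-1}$. This proves \eqref{e:B} and the identity in \eqref{e:dec}.

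For the inequality, twice the integral of $x_i$ over visit $k_n$ equals
\begin{equation}\label{e:own}
\lambda_i(\eps_iv_n^2+2c_nv_n).
\end{equation}
During the following absence, $x_i$ starts at $\lambda_ic_n$ and grows at rate at least $\lambda_i$. So twice its integral there is at least $\lambda_i(a_{n-1}^2-c_n^2)$. Summing over $n$ gives $2\int x_i\ge\lambda_iA_i$.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{l:two}.}
Put $D_n=E_n=0$ for $n<0$, $F_n=D_n-E_n$ and $R_j=\sum_nD_nD_{n+j}$. Sums over $n$ run over all integers. Write $B=B_{i,m}$ and define $K_{i,m}=(K_1+K_2)/2$, where
\begin{align*}
K_1&=\frac1L\sum_n(D_n+\dots+D_{n+L-1})^2=\sum_{|j|\le L}\Big(1-\frac{|j|}L\Big)R_j,\\
K_2&=\frac1{L+1}\sum_n\big[(E_n+D_{n+1}+\dots+D_{n+L})^2+F_n^2\big].
\end{align*}
Clearly $K_1\le B$. Also
\[
(L+1)K_2=\sum_n(E_n^2+F_n^2)+2\sum_{j=1}^L\sum_nE_nD_{n+j}+LK_1\le B+LK_1,
\]
so $K_2\le B$.

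A self-similar history has $D_1\ge D_2\ge\cdots$, although $D_0$ may be smaller than $D_1$. It follows that $R_1\ge R_2\ge\cdots$. Moreover,
\begin{equation}\label{e:R01}
R_0-R_1=\tfrac12\sum_n(D_n-D_{n+1})^2\ge\tfrac12\big(D_0^2+(D_0-D_1)^2\big)\ge D_0|D_0-D_1|.
\end{equation}
We must show that $\Delta=K_1+K_2-B\ge0$. Put $H_n=\sum_{j=0}^{L-1}(D_{n+j}-D_{n+L})$. Substituting $E_n=D_n-F_n$ gives
\[
\Delta=\sum_{|j|\le L}\Big(1-\frac{|j|}L-\frac{|j|}{L+1}\Big)R_j-\frac2{L+1}\sum_nF_n(H_n-F_n).
\]

(1) \textbf{The cases $L=1,2$.} Use $F_n(H_n-F_n)\le H_n^2/4$. For $L=1$ we have $\sum H_n^2=2(R_0-R_1)$, so $\Delta\ge\frac12(R_0-R_1)\ge0$. For $L=2$ we have $\sum H_n^2=6R_0-2R_1-4R_2$, so $\Delta\ge\frac23(R_1-R_2)\ge0$.

(2) \textbf{The case $L\ge3$.} We have $H_n\ge0$ for $n\ge1$, and $H_0\ge-|D_0-D_1|$. By $0\le F_n\le D_n$ and \eqref{e:R01},
\[
\sum_nF_n(H_n-F_n)\le\sum_nD_nH_n+D_0|D_0-D_1|\le\sum_{j=0}^{L-1}R_j-LR_L+(R_0-R_1).
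\]
Therefore $\Delta\ge\sum_{j=0}^{L-1}w_jR_j-\frac2{L+1}(R_0-R_1)$, where
\[
w_0=\frac{L-1}{L+1},\qquad w_j=2\Big(1-\frac jL-\frac{j+1}{L+1}\Big)\quad(1\le j<L).
\]
The $w_j$ sum to zero and change sign once, from positive to negative. Their partial sums are thus nonnegative, and summation by parts gives $\sum_jw_jR_j\ge w_0(R_0-R_1)$. Hence $\Delta\ge\frac{L-3}{L+1}(R_0-R_1)\ge0$.\qed

\section{Proof of Theorem \ref{t:low}}\label{s:low}

Fix a sample path and a control as in Lemma \ref{l:limit}, and write $\beta=\beta_\pi$. Since $\cc\cdot\x(t)=(\rho-1)t$, we have $\beta>0$.

\medskip\noindent\textbf{Proof of (i).}
Put $s=\sqrt{1-r_i}$. The summand of the second sum in \eqref{e:Ai} equals
\[
\frac{(sb_n+c_n)^2+2(1-s)b_nc_n}{r_i},
\]
and $0\le b_nc_n\le(sb_n+c_n)^2/(4s)$. So the sum of squares $K_{i,0}=\sum a_n^2+\sum(sb_n+c_n)^2/r_i$ satisfies $K_{i,0}\le A_i\le\chi(r_i)K_{i,0}$. Let
\[
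K=\sum_i\lambda_i\Big(p_{i,0}K_{i,0}+\sum_{m\ge1}q_{i,m}K_{i,m}\Big).
\]
By Lemmas \ref{l:dec} and \ref{l:two}, $K\le A$ on $\mathcal H$. Hence Lemma \ref{l:limit}(b) gives
\[
\beta^*\le A(\hat\tau)\le\max\{2,\chi(r)\}K(\hat\tau)\le\max\{2,\chi(r)\}\beta .
\]
Without rerouting, $q_{i,m}=0$ for $m\ge1$, and the factor is $\chi(r)$.\qed

\medskip\noindent\textbf{Proof of (ii).}
The history $\hat\tau$ alone gives only the exponent $1/2$. We shall compare it with a second self-similar history. Write $\hat\tau=\tau^{\hat\sigma}$ and $\hat\theta=\theta(\hat\sigma)$, and let $\hat h=1-1/\hat\theta$ be the length of its last cycle. In general, if $h=1-1/\theta$ then $h\le1-\theta^{-2}\le2h$.

(1) \textbf{A dominant queue.} In this step all quantities are evaluated at $\hat\tau$. Let $A_j^\circ$ be $A_j$ without the terms $2b_nc_n$. Apply Lemma \ref{l:limit}(b) to $\sum_j\lambda_jA_j^\circ$, and also to the form $K$ above with $A_j^\circ$ in place of $K_{j,0}$. This gives
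\begin{equation}\label{e:two}
\sum_j\lambda_jA_j^\circ\le\beta,\qquad A\le2\beta+2\sum_j\lambda_j\sum_nb_{j,n}c_{j,n}.
\end{equation}
Suppose that the visit to $Q_j$ takes at most half of a cycle. Then $b_n\le v_n\le a_{n-1}+a_n$ and $c_n\le a_{n-1}$, so $\sum_nb_nc_n\le2A_j^\circ$. If this is so for every $j$, then $\beta^*\le6\beta$ and we are done.

Otherwise exactly one queue $Q_i$ has $v_1>\hat h/2$. From now on, quantities without a queue index refer to $Q_i$. Put
\[
\lambda=\lambda_i,\qquad\eps=\eps_i,\qquad\Lambda=\sum_{j\ne i}\lambda_j,\qquad\eta=\frac{\beta}{\lambda\eps},\qquad y=\frac{\lambda\hat h}{\beta}.
\]
Since $\sum b_n^2\le\hat h$ and $\lambda\sum c_n^2\le\beta$,
\begin{equation}\label{e:first}
\beta^*\le A(\hat\tau)\le6\beta+2\lambda\sum_nb_nc_n\le(6+2\sqrt y)\beta .
\end{equation}
Next, $\sum v_n^2=v_1^2/(1-\hat\theta^{-2})\ge\hat h/8$. For $j\ne i$, the visits to $Q_i$ lie in distinct absences from $Q_j$, so $A_j^\circ\ge\hat h/8$. Thus \eqref{e:two} gives
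\begin{equation}\label{e:h}
(\lambda\eps+\Lambda)\hat h\le8\beta,\qquad\text{and so}\qquad\hat h\le8\eta,\quad y\le8/\eps .
\end{equation}
If $\eps\ge1/8$, then \eqref{e:first} gives $\beta^*\le22\beta$. We may therefore assume $\eps<1/8$.

(2) \textbf{The content left at $Q_i$.} For any history put $Y_k=I_{[k]}(T_k)$ and $J_n=Y_{k_n}=\sum_{m\ge n}v_m$. By the definition of $\x$,
\begin{equation}\label{e:cn}
\lambda(c_n+\eps J_n)=\sum_{l=1}^{N-1}\big(\lambda+\mu_{[k_n-l]}p_{[k_n-l],i}\big)Y_{k_n-l}.
\end{equation}
For $j=[k]$, the second condition in \eqref{e:hist} is equivalent to
\begin{equation}\label{e:Y}
\mu_jY_k\ge\sum_{l=1}^N\big(\lambda_j+\mu_{[k-l]}p_{[k-l],j}\big)Y_{k-l},
\end{equation}
with equality for a gated visit. Substitute \eqref{e:Y} repeatedly into \eqref{e:cn} for every $Y_k$ with $[k]\ne i$, and discard the nonnegative remainder. This gives constants $g_m\ge0$, depending only on the network and on $i$, such that
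\begin{equation}\label{e:g}
c_n+\eps J_n\ge\sum_{m\ge1}g_mJ_{n+m}\qquad(n\ge1).
\end{equation}

Equality holds in $\tau^\sigma$ if $\sigma_j=0$ for all $j\ne i$. Indeed, the substitutions are then equalities, and $Y_k=\tau_k/(1-1/\theta)$. The remainder after $d$ rounds is a fixed linear functional of $V_-^dz_-$, where the subscript deletes the index $i$. It tends to zero, because $V_-$ is a proper principal submatrix of a positive matrix of spectral radius one. With $g(\theta)=\sum_mg_m\theta^{-m}$, such a history thus satisfies
\begin{equation}\label{e:cstat}
0\le c_1=\big(g(\theta(\sigma))-\eps\big)J_1\le g(\theta(\sigma))-\eps .
\end{equation}

(3) \textbf{A bound on $g$.} We claim that
\begin{equation}\label{e:gb}
g(e^{16\eta})\le\eps+4\beta/\lambda\qquad\text{if }\eta\le1/8 .
\end{equation}
Take any $\tau\in\Omega$ and put $U_n=T_{-(n-1)N}>0$. By Lemma \ref{l:limit}(a),
\[
2\int_0^{U_n}x_i(t)\,dt\le\beta U_n^2=\lambda\eps\eta U_n^2 .
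\]
On $[0,U_n]$ we have $x_i(t)\ge\lambda(t-(1+\eps)J_n)$. Hence $U_n-(1+\eps)J_n\le U_n/8$, and so $U_n^2\le2J_n^2$. With $\omega_n=v_n^2+2c_nv_n/\eps$, formula \eqref{e:own} now yields
\[
\sum_{m\ge n}\omega_m\le2\eta J_n^2\qquad(n\ge1).
\]
In particular $v_n\le J_n/2$, so $\delta_n=\log(J_n/J_{n+1})\le2v_n/J_n\le1$. Put $Z_M=\sum_{n\le M}\delta_n$, which tends to infinity. Summation by parts gives
\[
\sum_{n\le M}\frac{\omega_n}{J_n^2}\le2\eta\Big(1+\sum_{n=2}^M\Big(1-\frac{J_n^2}{J_{n-1}^2}\Big)\Big)\le2\eta(1+2Z_M).
\]

Let $\langle\cdot\rangle_M$ denote the average over $1\le n\le M$ with weights $\delta_n/Z_M$. We have $\delta_nc_n/J_n\le\eps\omega_n/J_n^2$ and $\delta_n^2\le4\omega_n/J_n^2$. Also $\sum_{n\le M}\delta_n\delta_{n+l}\le\sum_{n\le M}\delta_n^2+l$. Therefore, for each $l\ge0$,
\[
\limsup_M\langle c_n/J_n\rangle_M\le4\eps\eta,\qquad\limsup_M\langle\delta_{n+l}\rangle_M\le16\eta .
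\]
By \eqref{e:g} and Jensen's inequality,
\[
\eps+\langle c_n/J_n\rangle_M\ge\sum_{m\ge1}g_m\exp\Big(-\sum_{l=0}^{m-1}\langle\delta_{n+l}\rangle_M\Big).
\]
Fatou's lemma proves \eqref{e:gb}.

(4) \textbf{The second history.} Put $\theta_*=\max\{\hat\theta,e^{16\eta}\}$ if $\eta\le1/8$, and $\theta_*=\infty$ otherwise. Let $\sigma^+$ be $\hat\sigma$ with its $i$th coordinate raised to one. Then $\theta(\mathbf0)\le\hat\theta\le\theta(\sigma^+)$, so by continuity we can choose $\sigma'$ as follows.
\begin{itemize}
\item If $\theta(\mathbf e_i)>\theta_*$, take $\sigma'$ on the segment $[\mathbf0,\mathbf e_i]$ with $\theta(\sigma')=\theta_*$.
\item If $\hat\theta\le\theta(\mathbf e_i)\le\theta_*$, take $\sigma'=\mathbf e_i$.
\item If $\theta(\mathbf e_i)<\hat\theta$, take $\sigma'$ on the segment $[\mathbf e_i,\sigma^+]$ with $\theta(\sigma')=\hat\theta$.
\end{itemize}
Primes will refer to $\tau'=\tau^{\sigma'}$. In the first case \eqref{e:cstat} and \eqref{e:gb} apply, and $g$ is nonincreasing. In the other two cases $c_1'=0$. With \eqref{e:h}, we obtain in all cases
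\begin{equation}\label{e:prime}
\hat h\le h'\le16\eta,\qquad\lambda c_1'\le4\beta,\qquad\sigma_j'\le\hat\sigma_j\quad(j\ne i).
\end{equation}

(5) \textbf{The growth rate of $\tau'$.} By \eqref{e:prime}, each row $j\ne i$ of $V(\theta',\sigma')$ is entrywise at most the same row of $V(\hat\theta,\hat\sigma)$. Since $z_-=z_i\sum_{d\ge0}V_-^d(V_{j,i})_{j\ne i}$ and $\theta'\ge\hat\theta$, it follows that
\[
\tau_k'\le\alpha\hat\tau_k\quad(k\le0),\qquad\text{where }\alpha=v_1'/\hat v_1\le2h'/\hat h .
\]
The content $x_j(T_k)$ is what the latest visit to $Q_j$ left, plus a fixed nonnegative combination of the later visit lengths. Hence $x_j'(T_k')\le\alpha\hat x_j(\hat T_k)+\lambda_jc_{j,1}'$, and $c_{j,1}'\le h'$.

Let $A^-$ be $A$ without the contribution \eqref{e:own} of $Q_i$ during its own visits:
\[
A^-=\sum_{(j,k):\ (j,[k])\ne(i,i)}\tau_k\big(x_j(T_{k-1})+x_j(T_k)\big).
\]
By the middle inequality in \eqref{e:first}, $A^-(\hat\tau)\le6\beta$. In a self-similar history the last cycle contributes $(1-\theta^{-2})A^-$. Comparing the last cycles gives
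\[
h'A^-(\tau')\le\alpha^2\cdot2\hat h\cdot6\beta+2h'(\Lambda h'+\lambda c_1').
\]
Also $A(\tau')-A^-(\tau')\le\lambda\eps h'+2\lambda c_1'$. Using \eqref{e:h} and \eqref{e:prime}, we get
\begin{align}
\beta^*\le A(\tau')&\le48\beta h'/\hat h+(2\Lambda+\lambda\eps)h'+4\lambda c_1'\nonumber\\
&\le64\beta h'/\hat h+16\beta\le\Big(16+\frac{1024}{\eps y}\Big)\beta.\label{e:second}
\end{align}
Use \eqref{e:first} if $y\le64\eps^{-2/3}$, and \eqref{e:second} otherwise. In both cases $\beta^*\le16(1+\eps^{-1/3})\beta$. Since $\eps\ge1-r$, the proof is complete.\qed

\section{Proof of Theorem \ref{t:ex}}\label{s:ex}

\subsection{Reduction to critical networks}

The examples are perturbations of networks with load one, in which some arrival rates and mean service times vanish. A \emph{critical network} consists of a routing matrix $P$ of spectral radius less than one, rates $\lambda_i\ge0$ and mean service times $s_i\ge0$, such that
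\[
\gamma_i>0,\qquad r_i=\lambda_is_i+p_{i,i}<1,\qquad\sum_i\gamma_is_i=1 .
\]
An \emph{$\ell$-orbit} is an $\ell N$-periodic sequence $(n_k,\x_k)_{k\in\mathbb Z}$ with nonnegative entries such that
\[
\x_k=\x_{k-1}+n_k(s_{[k]}\bm\lambda+\p_{[k]}),\qquad(\x_{k-1})_{[k]}\le n_k,\qquad\cc\cdot\x_k=1 .
\]
Visit $k$ serves the amount $n_k$ and lasts $s_{[k]}n_k$. We require the duration $\Pi$ of a period to be positive. The \emph{cost} $\Phi$ of the orbit is the time average of the total content, interpolated linearly during visits. Note that a queue with $r_i=0$ is emptied at every visit.

\begin{lem}\label{l:transfer}
Fix a critical network and a schedule $\pi$ of period $\ell$ in which $Q_N$ is always gated. Suppose that all $1$-orbits have cost at least $\Phi^*$, and that all $\ell$-orbits following a cyclic shift of $\pi$ have cost at most $\Phi_0$. Let $C<\Phi^*/\Phi_0$. Then there are networks satisfying Assumption \ref{a:load}, with the same $P$ and with positive arrival rates and mean service times arbitrarily close to the given ones, in which $\beta^*\ge C\beta_\pi$ a.s.
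\end{lem}

\noindent\textbf{Proof.}
Approximate the $\lambda_i$ by positive rates. Approximate the loads $\gamma_is_i$ by numbers in $(0,1)$ whose sum exceeds one. This determines a sequence of networks that satisfy Assumption \ref{a:load} and converge to the critical one.

In any one of them, let $\tau\in\Omega$. By Lemma \ref{l:limit}(a), $\tau$ follows a cyclic shift of $\pi$. Each $\tau_k$ is then a fixed positive multiple of $x_{[k]}(T_{k-1})$. So $\x(T_{-d\ell N})=\x(T_{-(d+1)\ell N})\mathcal M$ for a matrix $\mathcal M$ and all $d\ge0$. This matrix is positive, because service at any other queue creates content at $Q_N$, and a gated visit to $Q_N$ creates content everywhere. Hence $\bigcap_d\R_+^N\mathcal M^d$ is the Perron ray. Thus $\Sigma^\ell\tau=\tau/\Theta$ for some $\Theta>1$, and $\tau$ is one of at most $\ell$ deterministic histories. A history attaining $\beta^*$ satisfies the same relation with $\ell=1$.

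Take such a history in each network of the sequence. It suffices to show that every subsequence has a further subsequence along which $A/(\rho-1)$ converges to the cost of an orbit of the corresponding kind.

Rescale so that the amounts $n_k=\mu_{[k]}\tau_k$, $-\ell N<k\le0$, sum to one, and put $\x_k=\x(T_k)$. By \eqref{e:hist}, $|\x_{-\ell N}|\le1$. So all $n_k$ and $\x_k$ of the last period are bounded, and we may assume that they converge. The limiting period has positive duration. Otherwise $\x_0\ge\x_{-\ell N}$ would give $\mathbf n\le\mathbf nP$ for the nonzero vector $\mathbf n$ of total amounts served, which is impossible.

Some limiting visit therefore has $s_{[k]}n_k>0$, and it starts with content at least $(1-r_{[k]})n_k$. So the limiting workload is positive at that instant. The workload changes at rate $\rho-1\to0$, so it has the same positive limit throughout the period. Consequently $\Theta\to1$, and after normalization the limit is an $\ell$-orbit. Gated and exhaustive visits keep their type. Finally, let $\bar x$ be the time average of $|\x|$ over the last period. Then
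\[
\frac{A}{(\rho-1)T_0^2}=\frac{2\bar x}{(\rho-1)(T_0+T_{-\ell N})}=\frac{2\bar x}{\cc\cdot(\x_0+\x_{-\ell N})},
\]
which converges to the cost of that orbit.\qed

\medskip
In the examples, unspecified arrival rates and service times are zero, and unspecified visits are gated.

\subsection{Proof of (i)}

The schedule in this example gathers the work of $m$ cycles into one. Let $m\ge2$, $0<\delta<r$, $\nu>0$ and $N=2m+1$. There are two streams.
\begin{itemize}
\item The first enters $Q_1$ at rate $\delta$, and $s_1=1$. After service there, a customer leaves with probability $\delta$, and otherwise follows $Q_{m+1}\to Q_m\to\dots\to Q_1$.
\item The second enters $Q_{2m+1}$ at rate $\nu$, follows $Q_{2m+1}\to Q_{2m}\to\dots\to Q_{m+2}$, and leaves.
\end{itemize}
This network is critical, and $\max_ir_i=\delta$. Each first-stream customer has remaining work $1/\delta$, so that stream has total content $\delta$ in every orbit.

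Let $C_l$ be the length of cycle $l$, all of which is spent at $Q_1$. Let $y_l$ be the content left at $Q_1$ by that visit. Each backward step on a route takes one cycle, so
\begin{equation}\label{e:ring}
\delta=y_l+(1-\delta)(C_l+\dots+C_{l-m+1}),\qquad0\le y_l\le\delta C_l .
\end{equation}
At time $t$ into cycle $l$, the second stream has content $\nu(t+C_{l-1}+\dots+C_{l-m+1})$.

In a $1$-orbit, \eqref{e:ring} gives $C_l\ge\delta/m$. Hence $\Phi\ge\nu\delta\big(1-\frac1{2m}\big)$.

Now serve $Q_1$ exhaustively in the cycles divisible by $m$. In an $m$-orbit, \eqref{e:ring} shows that $y_l$ is constant, so $y_l=y_0=0$. A gated visit has $y_l=\delta C_l$, so $C_l=0$ unless $m$ divides $l$. Thus $C_0=\delta/(1-\delta)$ and
\[
\Phi=\delta+\frac{\nu\delta}{2(1-\delta)} .
\]
As $\nu\to\infty$, the ratio of the two bounds tends to $2(1-\delta)\big(1-\frac1{2m}\big)$. Take $\delta$ small and $m$ large, and apply Lemma \ref{l:transfer}.\qed

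\subsection{Proof of (ii) and (iii)}

Here the schedule briefly holds work back, so as to run many short cycles that clear a third stream of customers. Let $u\ge4$ be an integer and $0<\eps<1$. The three streams use consecutive groups of queues, in the order listed.
\begin{itemize}
\item The first has rate $1-\eps$, and each customer needs one unit of work. Its queues are specified below.
\item The second enters a queue $Q_a$ at rate $\eps/u$ and moves on to $Q_{a+1}$, where $s_{a+1}=1$. From there it leaves with probability $1/u$, and otherwise returns to $Q_a$.
\item The third enters $Q_{a+2}$ at rate $\nu=\eps u^{-2}$ and moves on to $Q_{a+3}=Q_N$. From there it leaves with probability $u^{-3}$, and otherwise returns to $Q_{a+2}$.
\end{itemize}
The load is one. In an orbit, let $w(t)\in[0,1]$ be the content of the first stream. The second stream has content $(1-w)/u$. Each cycle consists of a phase in which $w$ falls at rate $\eps$ to some level $w_-$, and a phase of length $(1-w_-)/u$ in which $w$ rises at rate $1-\eps$. Over any interval with equal values of $w$ at its ends, the rising phases take the fraction $\eps$ of the time. The content of the third stream grows at rate $\nu$ and is multiplied by $1-u^{-3}$ at the end of each cycle.

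In a $1$-orbit, $\Pi=(1-w_-)/(u\eps)$. The least content of the third stream is then $\nu\Pi(u^3-1)=(1-u^{-3})(1-w_-)$. Since $w\ge w_-$,
\begin{equation}\label{e:stat}
\Phi\ge1-u^{-3}.
\end{equation}

The schedule serves the queues of the first stream exhaustively for $u^2$ cycles, and then in the gated manner for $u^3$ cycles. In an orbit of this period, the third-stream contents just before the ends of the cycles sum to $u^3\nu\Pi$. One of them is therefore at most $\nu\Pi$, and the content never exceeds $2\nu\Pi$. Hence
\begin{equation}\label{e:dyn}
\Phi\le\frac1\Pi\int_0^\Pi w(t)\,dt+\frac1u+2\nu\Pi .
\end{equation}

(1) \textbf{Part (ii).} Let $\eps=u^{-3}$. The first stream uses only $Q_1$, with $s_1=1$ and $p_{1,0}=1$. Thus $N=5$ and $\max_ir_i=1-u^{-3}$.

From the end of the first exhaustive visit to the end of the last one there are $u^2-1$ rounds. Each lasts $1/(u\eps)=u^2$ and has $w\le1/u$. The rest of the period starts and ends with $w=0$. It contains a rising phase of length $1/u$, so it lasts at least $u^2$. Its falling phases are $u^3$ gated visits of length at most $1$, and one exhaustive visit of length at most $u^3$. So it lasts at most $2u^3/(1-\eps)\le3u^3$.

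It follows that $u^4\le\Pi\le2u^4$, and the average of $w$ is at most $4/u$. By \eqref{e:dyn}, $\Phi\le9/u$. Since $(1-u^{-3})u/9>u/10$, the claim follows from \eqref{e:stat} and Lemma \ref{l:transfer}.

(2) \textbf{Part (iii).} Let $\eps=1/2$ and $0<p<r$. The first stream enters $Q_1$. For $i\le M$, put $p_{i,i}=p$ and $p_{i,i+1}=1-p$. Put $s_{M+1}=1$ and $p_{M+1,0}=1$. Then $\max_ir_i=p$. Choose $M$ so large that a customer is fed back at least $u^3$ times in $Q_1,\dots,Q_M$ with probability at least $1/2$.

Let $w_l$ be the level at the start of the exhaustive cycle $l$, $0\le l<u^2$. Its falling phase lasts $w_l$ and ends at $w_l/2$. Its rising phase lasts between $1/(2u)$ and $1/u$. So $w_{l+1}\le w_l/2+1/(2u)$, and $w_l\le2^{-l}+1/u$. Both the length of cycle $l$ and the values of $w$ in it are thus at most $2^{-l}+2/u$. The exhaustive cycles together last between $u/2$ and $2u+2$, and the integral of $w$ over them is at most $\sum_{l<u^2}(2^{-l}+2/u)^2\le11$.

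Let $\Pi'$ be the duration of the gated cycles. When they begin, the whole first stream is in $Q_1$, and each feedback now costs one cycle. By the choice of $M$, the falling phases last at most $\frac12(1+\Pi'/2)$ in total. The rising phases last at most $1+\Pi'/2$, which bounds the available work of the second stream. Hence $\Pi'\le6$.

So $u/2\le\Pi\le4u$ and $\int_0^\Pi w\le17$. By \eqref{e:dyn}, $\Phi\le39/u$. Take $u$ large, and apply \eqref{e:stat} and Lemma \ref{l:transfer}.\qed

\section{Conclusions and Further Research}\label{s:end}

We have compared the best fixed exhaustiveness with all cyclic controls between gated and exhaustive service. Without direct feedback, and with external loads at most $8/9$, the finite-dimensional problem of \cite{LWCL} loses at most a factor $2$, and this factor is sharp. The gain becomes unbounded if an external load approaches one or if direct feedback is present.

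Several questions remain. We do not know the largest $r$ with $G(r)=2$, nor whether $(1-r)^{1/3}G(r)$ converges as $r\uparrow1$. We have not shown that the factor $\chi(r)$ for systems without rerouting is sharp. Finally, Theorem \ref{t:ex} also holds with the best fixed positive integer gating indexes as the benchmark, whereas the proof of Theorem \ref{t:low} uses intermediate values of the exhaustiveness. The sharp constant for the integer benchmark is open.

\end{document}
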